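# Rational Closure in $\mathcal{ELO}_\bot$ without Nominal Safety: a Polynomial Time Black-Box Algorithm and the Complexity of Prototypical Entailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini, Straccia and Meyer decide subsumption under Rational Closure (RC) in polynomial time with a classical $\mathcal{EL}_\bot$ reasoner. Their ontologies must be nominal safe, and their nominals are read as concept names. We remove both restrictions: for arbitrary $\mathcal{ELO}_\bot$ ontologies, with nominals denoting single objects, polynomially many classical $\mathcal{EL}_\bot$ tests still suffice. In any description logic containing $\mathcal{ELO}_\bot$, quadratically many tests in that logic suffice. The same bounds hold for a variant of RC that has a minimal model semantics and keeps all strict consequences.

We then determine the complexity of prototypical entailment, taken over all ranked models, in $\mathcal{ELO}_\bot$. It is decidable in time $2^k\cdot\mathrm{poly}$ for ontologies of finite *width* $k$, a measure of unsafe nominals that is $0$ for nominal safe ontologies. The base $2$ is optimal under the Strong Exponential Time Hypothesis. In general the problem is $\Theta_2^p$-complete, even if the input has a single occurrence of a nominal.

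## 1 Introduction

Rational Closure (RC) [13] is one of the standard ways of handling exceptions in Description Logics (DLs). Much of its appeal is that it can often be computed by calling a classical reasoner.

Casini, Straccia and Meyer [5] showed that for $\mathcal{EL}_\bot$ this can be done in polynomial time, with $O(n^3)$ subsumption tests for $n$ defeasible axioms. They applied the procedure to *nominal safe* $\mathcal{ELO}_\bot$ by replacing each nominal with a concept name. For reasoning about individuals they proposed a *prototypical* semantics.

**Example 1.** People are typically junior, and nobody reports to a junior. Ann reports to herself. The chair of a meeting is typically Ann. ∎

The last statement is not nominal safe, so [5] does not cover it. The other three are nominal safe, and they imply that Ann is not junior. Yet once Ann is replaced by a concept name, the procedure concludes that she is presumably junior (Example 2). So both restrictions matter.

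Our results are the following. Throughout, nominals denote single objects.

1. **RC with unrestricted nominals (Theorem 7).** Subsumption under RC in full $\mathcal{ELO}_\bot$ is decided by polynomially many classical $\mathcal{EL}_\bot$ tests. In any DL containing $\mathcal{ELO}_\bot$, it is decided by $n(n+1)/2+O(\log n)$ tests in that DL. A similar reduction works for Horn ontologies. It gives polynomial time for OWL 2 RL without datatypes and keys, when antecedents and queries are built with conjunctions and existential restrictions. Tractability for OWL 2 RL was raised as a question in [5].

2. **A minimal model semantics (Theorem 10).** With nominals, RC can lose strict consequences of the ontology. A small change to the procedure computes, within the same bounds, a closure that keeps them all and is defined by a least ranking.

3. **Prototypical entailment in $\mathcal{ELO}_\bot$ (Theorems 12 and 13).** Taken over all ranked models, it is decided by $2^k\cdot\mathrm{poly}$ classical $\mathcal{EL}_\bot$ tests for ontologies of finite width $k$. Width $0$ properly includes nominal safety, and puts no restriction on left-hand sides or queries. The base $2$ is optimal under the Strong Exponential Time Hypothesis (SETH). A single axiom $O\sqsubseteq\{a\}$, which makes the width infinite, already gives $\Theta_2^p$-completeness.

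The polynomial bound for RC in $\mathcal{ELO}_\bot$, without the reduction to a classical reasoner, is due to Giordano and Theseider Dupré [8]. Section 6 gives a comparison.

Section 2 fixes the notation. Sections 3, 4 and 5 present the three results, and Sections 6 and 7 discuss related and future work. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 The DLs $\mathcal{EL}_\bot$, $\mathcal{ELO}_\bot$ and their extensions

**Syntax and semantics.** The concepts of $\mathcal{ELO}_\bot$ are given by
$$C,D\;\to\; A\mid\top\mid\bot\mid C\sqcap D\mid\exists r.C\mid\{a\}.$$
They have the usual semantics, with $\{a\}^{\mathcal I}=\{a^{\mathcal I}\}$ and no unique name assumption. $\mathcal{EL}_\bot$ is the fragment without nominals. A TBox is a finite set of inclusions (GCIs) $C\sqsubseteq D$. An assertion $a{:}C$ states that $a^{\mathcal I}\in C^{\mathcal I}$. Classical subsumption in $\mathcal{ELO}_\bot$, and in its extension $\mathcal{EL}^{++}$ with role inclusions and p-admissible concrete domains, is decidable in polynomial time [1].

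A concept is *safe* if its nominals occur only in the form $\exists r.\{a\}$. An ontology is *nominal safe* if all right-hand sides are safe and each left-hand side is safe or a nominal [12].

**Other DLs.** Sections 3 and 4 also apply to other DLs, whose TBoxes may contain role axioms and assertions. We assume that the meaning of a concept or axiom depends only on the domain and on the symbols occurring in it. A DL *contains* $\mathcal{ELO}_\bot$ if its concepts are closed under the constructors above and it allows all GCIs between them.

**Horn axioms.** A concept is *positive* if it is built with the constructors of $\mathcal{ELO}_\bot$ and inverse roles. In the direct product $\mathcal I\times\mathcal J$, all symbols are interpreted componentwise. By induction, every positive concept $G$ satisfies
$$G^{\mathcal I\times\mathcal J}=G^{\mathcal I}\times G^{\mathcal J}.\tag{1}$$
We call an axiom *Horn* if its models are closed under finite direct products. By (1), GCIs and assertions made of positive concepts are Horn. So is every axiom equivalent to a set of universal Horn sentences.

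### 2.2 Ranked models and Rational Closure

An *ontology* is a pair $\mathcal K=\langle\mathcal T,\mathcal D\rangle$, where $\mathcal T$ is a TBox and
$$\mathcal D=\{E_j\sqsubseteq_\sim F_j\mid j\in[n]\},\qquad [n]=\{1,\dots,n\},$$
is a set of *defaults*, read "typically, an $E_j$ is an $F_j$". For $S\subseteq[n]$, the ontology $\mathcal K_S$ consists of $\mathcal T$ and the defaults with index in $S$. An object *respects* $S$ if, for each $j\in S$, it is outside $E_j$ or inside $F_j$. The letter $X$ ranges over Boolean combinations of concepts. When the interpretation is clear, we identify a concept with its extension.

Let $f$ map a domain to $\mathbb N$. We write $f(X)$ for the least value of $f$ on $X$, with $f(\emptyset)=\infty$. The instances of $X$ attaining this value are its *lowest* instances. The function $f$ *satisfies* $C\sqsubseteq_\sim D$ if the lowest instances of $C$ are in $D$.

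A *ranked model* $R$ of $\mathcal K$ is a model of $\mathcal T$ with a *height* function $h_R$ that satisfies $\mathcal D$ and whose range is an initial segment of $\mathbb N$. Any $f$ satisfying $\mathcal D$ yields such a function $h\le f$ by renumbering its values consecutively.

**Definition 1 (RC [5, 13]).** $X$ is *exceptional* for an ontology if no ranked model of that ontology has an instance of $X$ at height $0$. Let
$$S_0=[n],\qquad S_{i+1}=\{j\in S_i\mid E_j\text{ is exceptional for }\mathcal K_{S_i}\}.$$
The rank $\mathrm{rk}(X)$ is the least $i$ such that $X$ is not exceptional for $\mathcal K_{S_i}$, or $\infty$ if there is none. The RC of $\mathcal K$ consists of the $C\sqsubseteq_\sim D$ such that, for $\kappa=\mathrm{rk}$,
$$\kappa(C)=\infty\quad\text{or}\quad\kappa(C)<\kappa(C\sqcap\neg D).\tag{2}$$

The next construction is standard [13, 15]. We prove it in the form needed here.

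**Proposition 1.** *Let the $E_j$ and $F_j$ be interpreted as subsets of a non-empty set $U$, and suppose that some function $U\to\mathbb N$ satisfies $\mathcal D$. Put*
$$Z_0=[n],\qquad U_i=\{x\in U\mid x\text{ respects }Z_i\},\qquad Z_{i+1}=\{j\in Z_i\mid E_j\cap U_i=\emptyset\}.$$
*Then $g(x)=\min\{i\mid x\in U_i\}$ is the pointwise least function satisfying $\mathcal D$. Moreover $g\le n$, and $g(E_j)<n$ whenever $E_j\ne\emptyset$.*

### 2.3 The merge and prototypical entailment

The *merge* of $\mathcal K$ consists of the pairs $(R,x)$, where $R$ is a ranked model of $\mathcal K$ and $x$ is an object of $R$. Such a pair belongs to $X$ if $x\in X^R$, and its height is $h_R(x)$. (To obtain a set, keep enough models to realise every $X$ at every possible height. The choice will not matter.)

These heights satisfy $\mathcal D$, since a lowest pair of $E_j$ is lowest in its own model. For $\mathcal{ALC}$, the merge is the characteristic model of RC [3].

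**Definition 2.** Let $\mathrm{pro}(X)$ be the least value of $h_R(X)$ over all ranked models $R$ of $\mathcal K$, with $\min\emptyset=\infty$. Then $\mathcal K$ *prototypically entails* $C\sqsubseteq_\sim D$ if (2) holds for $\kappa=\mathrm{pro}$.

Equivalently, $C\sqsubseteq_\sim D$ holds in every ranked model in which $C$ is as low as it can be.

**Remark 1.** This is the notion of [5, Appendix B], except that there the models are required to be minimal and canonical, over a fixed domain. Minimality makes no difference, by Proposition 1. Canonicity asks one model to realise every consistent combination of the concepts of $\mathcal K$. This is impossible as soon as a nominal is compatible with each of two disjoint concepts, as in the first example of [5, Section 5]. The definition is then vacuous, so we use all ranked models.

### 2.4 What changes with nominals

The procedure of [5] decides whether $C$ is exceptional by testing
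$$\mathcal T\cup\{E_j\sqcap\delta\sqsubseteq F_j\mid j\in[n]\}\models C\sqcap\delta\sqsubseteq\bot,\tag{3}$$
where $\delta$ is new and each $\{a\}$ has been replaced by a concept name $N_a$.

**Example 2.** The nominal safe part of Example 1 is
$$\mathcal T=\{\{a\}\sqsubseteq\exists r.\{a\},\ \ \exists r.J\sqsubseteq\bot\},\qquad\mathcal D=\{\top\sqsubseteq_\sim J\}.$$
It has ranked models, and $a\notin J$ in all of them. Hence $\mathrm{rk}(\{a\})=\mathrm{pro}(\{a\})=1$, and $\{a\}\sqsubseteq_\sim J$ holds under neither definition.

After the replacement, $N_a\sqcap\delta$ is satisfiable: take $N_a=\{x,y\}$, $r=\{(x,y),(y,y)\}$ and $J=\delta=\{x\}$. So $N_a$ receives rank $0$, and $N_a\sqsubseteq_\sim J$ is derived. ∎

Thus the preservation of ranks stated in [5, Proposition 20] fails, and that procedure does not compute prototypical entailment for nominal safe ontologies. The example does not affect the results of [5] for $\mathcal{EL}_\bot$, or for nominals read as arbitrary sets.

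Keeping the nominals in (3) is not enough either.

**Example 3.** Let $\mathcal T=\{\{b\}\sqsubseteq\exists r.\{a\},\ B\sqcap\exists r.A\sqsubseteq\bot\}$ and $\mathcal D=\{\{a\}\sqsubseteq_\sim A,\ \{b\}\sqsubseteq_\sim B\}$. Test (3) finds neither antecedent exceptional. But each individual is the lowest instance of its nominal, so there is no ranked model at all. ∎

## 3 Rational Closure with Unrestricted Nominals

Test (3) examines one typical object at a time. With nominals, the typical instances of different antecedents constrain each other. We therefore describe all of them in a single classical theory.

### 3.1 A classical encoding of ranked models

A *trigger* is an expression $G\Rightarrow\alpha$, where $G$ is a concept and $\alpha$ is an axiom. It holds in $\mathcal I$ if $G^{\mathcal I}=\emptyset$ or $\mathcal I\models\alpha$.

For each default take a new concept name $L_j$ and a new individual $w_j$. The intention is that $w_j$ is a lowest instance of $E_j$, and that $L_j$ contains the objects no higher than $E_j$. For $S\subseteq[n]$, let $\mathrm{Enc}(S)$ consist of $\mathcal T$ and, for all $j,k\in S$,
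$$E_j\sqcap L_j\sqsubseteq F_j,\qquad E_j\Rightarrow w_j{:}(E_j\sqcap L_j),\qquad E_j\sqcap L_k\Rightarrow w_j{:}L_k .\tag{4}$$

Nothing in (4) says that the sets $L_j$ are linearly ordered, which would need disjunction. Heights can be recovered anyway, by counting the sets $L_j$ that an object misses.

**Proposition 2.** *An interpretation can be given heights that make it a ranked model of $\mathcal K_S$ iff it can be expanded to a model of $\mathrm{Enc}(S)$.*

Let $\mathtt{Test}(S',S,C,D)$ be the classical entailment
$$\mathrm{Enc}(S')\cup\{E_j\sqcap\delta\sqsubseteq F_j\mid j\in S\}\models C\sqcap\delta\sqsubseteq D,$$
where the new name $\delta$ is used as in (3).

**Corollary 3.** *$\mathtt{Test}(S',S,C,D)$ holds iff, in every ranked model of $\mathcal K_{S'}$, every instance of $C$ that respects $S$ is in $D$.*

### 3.2 The subsumption decision procedure

> **Procedure** $\mathtt{Closure}(\mathcal K,\ C\sqsubseteq_\sim D)$
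>
> 1. Starting from $S_0=[n]$, compute $S_{i+1}=\{j\in S_i\mid\mathtt{Test}(S_i,S_i,E_j,\bot)\}$. Stop at the first $\ell$ with $S_{\ell+1}=S_\ell$.
> 2. By binary search, find the least $i<\ell$ for which $\mathtt{Test}(S_i,S_i,C,\bot)$ fails. If there is none, let $i=\ell$.
> 3. Return $\mathtt{Test}(S_i,S_i,C,D)$.

Step 1 does not depend on the query. Unlike the ranking step of [5], it is never restarted.

**Proposition 4.** *$\mathtt{Closure}$ returns true iff $C\sqsubseteq_\sim D$ is in the RC of $\mathcal K$. It calls $\mathtt{Test}$ at most $n(n+1)/2+\lceil\log_2(n+1)\rceil+1$ times.*

### 3.3 Computational complexity

It remains to hand $\mathtt{Test}$ to a classical reasoner. If the reasoner supports nominals, we write a trigger $G\Rightarrow w{:}H$ as the GCI
$$G\sqsubseteq\exists u.(\{w\}\sqcap H),\tag{5}$$
with a new role $u$. For Horn axioms we may instead fire the triggers from outside the reasoner.

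**Proposition 5.** *Let $\mathcal O$ be a finite set of Horn axioms. Let $\Gamma$ be a set of $t$ triggers $G\Rightarrow\alpha$, with $G$ positive and $\alpha$ Horn. Satisfiability of $\mathcal O\cup\Gamma$ is decided by at most $(t+1)^2$ consistency tests. Each test concerns $\mathcal O$, some of the axioms $\alpha$, and at most one axiom $G\sqsubseteq\bot$.*

Triggers can also force all instances of $N_a$ to look alike. This lets us dispense with nominals in the reasoner.

**Proposition 6.** *Classical subsumption in unrestricted $\mathcal{ELO}_\bot$ is decided by polynomially many $\mathcal{EL}_\bot$ subsumption tests of polynomial size.*

Call $\mathcal K$ a *Horn ontology* if the axioms of $\mathcal T$ are Horn, every $E_j$ is positive, and every GCI $E_j\sqcap L\sqsubseteq F_j$, with $L$ a new name, is Horn.

**Theorem 7.** *Let $\mathcal K$ have $n$ defaults. Whether $C\sqsubseteq_\sim D$ is in the RC of $\mathcal K$ is decided in polynomial time from the answers to the following classical tests.*

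1. *If the input is in a DL containing $\mathcal{ELO}_\bot$: at most $n(n+1)/2+\lceil\log_2(n+1)\rceil+1$ subsumption tests in that DL.*
2. *If the input is in $\mathcal{ELO}_\bot$, with no restriction on nominals: polynomially many $\mathcal{EL}_\bot$ subsumption tests.*
3. *If $\mathcal K$ is Horn and $C,D$ are positive: polynomially many consistency tests. These add to $\mathcal T$ only axioms $E_j\sqcap L\sqsubseteq F_j$, $w{:}G$ and $G\sqsubseteq\bot$. Here $L$ is a concept name, and $G$ is a conjunction of concept names, antecedents and query concepts.*

**Corollary 8.** *Subsumption under RC is decidable in polynomial time, with a classical reasoner as a black box, for $\mathcal{ELO}_\bot$ and $\mathcal{EL}^{++}$. The same holds for OWL 2 RL without datatypes and keys, if antecedents and query concepts are positive and consequents are OWL 2 RL superclass expressions.*

## 4 A Minimal Model Semantics

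Definition 1 discards a default once its rank has been passed. With nominals, this may discard strict knowledge.

**Example 4.** Let $\mathcal T=\{B\sqsubseteq\exists r.\{a\},\ B\sqcap Z\sqsubseteq\bot\}$ and $\mathcal D=\{\{a\}\sqsubseteq_\sim A,\ \top\sqsubseteq_\sim Z\}$. Every ranked model satisfies $B\sqsubseteq\exists r.A$. But both antecedents have rank $0$ and $B$ has rank $1$, so $B\sqsubseteq_\sim\exists r.A$ is not in the RC. ∎

Without nominals, RC is characterised by minimising the heights in a model that realises all consistent combinations of concepts [7]. With nominals, no single model need be that rich. The merge always is, and nominals remain singletons inside each of its components.

**Definition 3.** Let $\mathrm{can}$ be the pointwise least function on the merge of $\mathcal K$ that satisfies $\mathcal D$. The *canonical closure* of $\mathcal K$ consists of the $C\sqsubseteq_\sim D$ for which (2) holds with $\kappa=\mathrm{can}$.

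This function exists by Proposition 1. If $\mathcal K$ has no ranked model, then $\mathrm{can}(X)=\infty$ for all $X$.

**Proposition 9.**

1. *The canonical closure contains $\mathcal D$ and satisfies the rationality postulates of [13], including Rational Monotonicity.*
2. *$\mathrm{can}(X)=\infty$ iff $X$ is empty in every ranked model of $\mathcal K$. So the strict part of the closure consists exactly of the GCIs true in all ranked models.*
3. *$\mathrm{rk}(X)\le\mathrm{can}(X)\le\mathrm{pro}(X)$. Equality holds if $\mathcal K$ is in $\mathcal{EL}_\bot$ and $X$ is a Boolean combination of $\mathcal{ELO}_\bot$ concepts.*

**Theorem 10.** *Replace the first argument of each call to $\mathtt{Test}$ in $\mathtt{Closure}$ by $[n]$. The resulting procedure decides the canonical closure. Theorem 7 and Corollary 8 hold for this closure under the same assumptions.*

## 5 Prototypical Entailment in $\mathcal{ELO}_\bot$

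Prototypical entailment depends only on the ranked models of $\mathcal K$, and it contains every defeasible inclusion true in all of them. The canonical closure does not have the latter property.

**Example 5.** Let $\mathcal T=\{\top\sqsubseteq\exists r.\{a\},\ B\sqcap Z\sqsubseteq\bot\}$, $\mathcal D=\{\top\sqsubseteq_\sim Z,\ A\sqsubseteq_\sim\{a\}\}$ and $C=A\sqcap\exists r.(\{a\}\sqcap B)$. In each ranked model $C$ is empty or equal to $A$, so $C\sqsubseteq_\sim\{a\}$ holds there.

A one-element model shows that $\mathrm{can}(\top)=\mathrm{can}(A)=0$, so finite values of $\mathrm{can}$ are at most $1$. No instance of $C$ respects both defaults. Finally, $C\sqcap\neg\{a\}$ is realised by placing a $Z$ at height $0$, the individual $a\in A\sqcap B$ at height $1$, and another $A$ at height $2$. Hence $\mathrm{can}(C)=\mathrm{can}(C\sqcap\neg\{a\})=1$. ∎

We now determine the computational cost of the prototypical semantics. All ontologies and queries in this section are in $\mathcal{ELO}_\bot$.

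### 5.1 A decision procedure

A concept is *singular* if it is a nominal or has a nominal among its top-level conjuncts. An axiom, strict or defeasible, is *assertional* if its left-hand side is singular.

**Definition 4.** Consider the right-hand sides of the non-assertional axioms of $\mathcal K$. If one of them is singular, the *width* of $\mathcal K$ is $\infty$. Otherwise, it is the number of distinct singular concepts $G$, other than plain nominals, such that some $\exists r.G$ occurs in one of them.

For example, the axiom $B\sqsubseteq\exists r.(\{a\}\sqcap A)$ has width $1$: through it, the existence of a $B$ forces one fact about $a$. Width $0$ means that every non-assertional axiom has a safe right-hand side. In particular, nominal safe ontologies have width $0$.

A singular concept has at most one instance, so an assertional default is equivalent to the corresponding GCI. We move such defaults to $\mathcal T$, and assume from now on that no $E_j$ is singular.

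Take new concept names $\delta_0,\dots,\delta_n$ and a new role $u$. The name $\delta_l$ stands for "height at most $l$". For $\rho:[n]\to\{0,\dots,n\}$ let
$$\mathcal T_\rho=\mathcal T\cup\{E_j\sqcap\delta_l\sqsubseteq F_j\mid j\in[n],\ 0\le l\le\rho(j)\}\cup\{E_j\sqsubseteq\bot\mid\rho(j)=n\}.$$

The next procedure assumes that some instance of $C$ has height at most $i$. Under this assumption it raises lower bounds $\rho(j)$ on the heights of the antecedents. The bounds depend on the query, because making an individual typical may make an antecedent exceptional.

> **Procedure** $\mathtt{Above}(\mathcal K,i,C,D)$
>
> 1. Set $\rho(j)=0$ for all $j$.
> 2. While some $j$ has $\rho(j)<n$ and $\mathcal T_\rho\models C\sqcap\delta_i\sqcap\exists u.(E_j\sqcap\delta_{\rho(j)})\sqsubseteq\bot$, increase $\rho(j)$ by one.
> 3. Return whether $\mathcal T_\rho\models C\sqcap\delta_i\sqsubseteq D$.

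**Proposition 11.** *Let $\mathcal K$ have width $0$, let $C,D$ be arbitrary $\mathcal{ELO}_\bot$ concepts, and let $0\le i\le n$. Then $\mathtt{Above}(\mathcal K,i,C,D)$ returns true iff $\mathrm{pro}(C\sqcap\neg D)>i$.*

### 5.2 Computational complexity

Let $s$ be the size of the input.

**Theorem 12.** *For $\mathcal{ELO}_\bot$ ontologies of finite width $k$ and arbitrary $\mathcal{ELO}_\bot$ queries, prototypical entailment is decidable in time $2^k\cdot s^{O(1)}$, using only classical $\mathcal{EL}_\bot$ subsumption tests. In particular, it is decidable in polynomial time for width $O(\log s)$.*

The dependence on the width cannot be avoided. Recall that $\Theta_2^p$ is the class of problems solvable in polynomial time with non-adaptive NP queries. SETH [10] implies that for no $\varepsilon>0$ can satisfiability of CNF formulas with $k$ variables be decided in time $2^{(1-\varepsilon)k}s^{O(1)}$.

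**Theorem 13.**

1. *Prototypical entailment in $\mathcal{ELO}_\bot$ is $\Theta_2^p$-complete. Hardness holds even if the ontology and the query are in $\mathcal{EL}_\bot$ except for one axiom $O\sqsubseteq\{a\}$.*
2. *Under SETH, there is no $\varepsilon>0$ for which it is decidable in time $2^{(1-\varepsilon)k}s^{O(1)}$ on ontologies of finite width $k$.*

## 6 Related Work

Our starting point is [5]. From it we take the problem, the marker $\delta$ and the prototypical semantics. Its $O(n^3)$ tests become $O(n^2)$ in Theorem 7(1), where the reasoner must support nominals. For the version with an $\mathcal{EL}_\bot$ reasoner we claim only a polynomial bound. Casini and Straccia [4] have since treated the DL-Lite family, including conjunctive queries. Their TBoxes have the disjoint union property, which fails for $\mathcal{ELO}_\bot$ and OWL 2 RL.

The closest work with unrestricted nominals is that of Giordano and Theseider Dupré [8]. They compute ranked entailment and RC in polynomial time for $\mathcal{SROEL}(\sqcap,\times)$. They do so by extending a Datalog calculus for that logic with rules for typicality, so a classical reasoner cannot be used unchanged. Theorem 7 needs no calculus, and it covers constructs that their logic lacks, such as concrete domains and the inverse and functional roles of OWL 2 RL.

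They also observe that minimal canonical models no longer characterise RC in their logic, and they prove $\Pi_2^p$-hardness for that semantics. Their proof uses the typicality operator beyond defaults, together with the universal role. Theorem 13 concerns a different semantics and uses defaults only.

The names $L_j$ in (4) play the role of the concepts $\Box_{\neg E_j}$ in the encoding of Giordano, Gliozzi, Olivetti and Pozzato [6], which needs negation and universal restrictions. Constants representing typical instances appear in [8]. Proposition 6 is a black-box form of the idea that facts pass through a nominal once a concept is known to be non-empty [1, 11].

Bonatti [2] showed that RC loses its usual semantic properties in logics without the disjoint union property. He proposed stable RC, which may fail to exist or to be unique. The canonical closure always exists and is unique. There is no conflict, since it is realised in a merge of models and we do not claim that a single ranked model satisfies it.

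## 7 Conclusions

**Contribution.** Nominal safety is not needed to compute RC in $\mathcal{ELO}_\bot$ in polynomial time with a classical $\mathcal{EL}_\bot$ reasoner, and nominals can keep their standard meaning. The same is true of the canonical closure. For prototypical entailment some restriction is needed unless P = NP. There, nominal safety can be relaxed to logarithmic width, and the dependence on the width is optimal under SETH.

**Future Work.** We have not implemented the procedures. It would be useful to know whether the quadratic number of triggers in (4) can be reduced, and whether the encoding helps with stable RC in tractable DLs.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Proposition 1.** The sets $Z_i$ decrease, so the sets $U_i$ increase. Let $f$ be any function satisfying $\mathcal D$.

Suppose that $E_j\neq\emptyset$ for some $j\in Z_i$, and take an $f$-lowest element $x$ of $\bigcup_{j\in Z_i}E_j$. It is lowest in each of these $E_j$ that contains it. So $x\in U_i$, and $Z_{i+1}\ne Z_i$.

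A chain $Z_0\supsetneq\dots\supsetneq Z_{n+1}$ is impossible. Hence $E_j=\emptyset$ for all $j\in Z_n$, which gives $U_n=U$ and $g\le n$.

If $E_j\ne\emptyset$, then $j\in Z_i\setminus Z_{i+1}$ for some $i<n$. So $E_j$ meets $U_i$ and no earlier set, and $g(E_j)=i$. The $g$-lowest instances of $E_j$ respect $Z_i$, and thus lie in $F_j$. So $g$ satisfies $\mathcal D$.

Finally, we show by induction on $i$ that $f(x)\le i$ implies $x\in U_i$. Let $f(x)\le i$, $j\in Z_i$ and $x\in E_j$. We have $f(E_j)\ge i$: this is trivial for $i=0$, and otherwise follows from $E_j\cap U_{i-1}=\emptyset$ and the induction hypothesis. So $x$ is $f$-lowest in $E_j$, and $x\in F_j$. Hence $g\le f$. ∎

Applying Proposition 1 to the ranked models of $\mathcal K_S$ gives the following fact.

> (∗) $X$ is not exceptional for $\mathcal K_S$ iff some ranked model of $\mathcal K_S$ has an instance of $X$ that respects $S$.

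**Proof of Proposition 2.** Given a ranked model with heights $h$, put $L_j=\{x\mid h(x)\le h(E_j)\}$. Let $w_j$ be a lowest instance of $E_j$, or any object if $E_j$ is empty. Then $E_j\sqcap L_j$ is the set of lowest instances of $E_j$, which gives the first two parts of (4). If $x\in E_j\sqcap L_k$, then $h(w_j)\le h(x)\le h(E_k)$, which gives the third.

Conversely, in a model of $\mathrm{Enc}(S)$ put
$$f(x)=|\{k\in S\mid x\notin L_k\}|.$$
Let $j\in S$ and $x\in E_j\setminus F_j$. By (4), $x\notin L_j$, while $w_j\in E_j\sqcap L_j$ and $w_j$ lies in every $L_k$ that contains $x$. So $f(w_j)<f(x)$, and $x$ is not lowest in $E_j$. Thus $f$ satisfies the defaults of $\mathcal K_S$, and renumbering its values gives a ranked model. ∎

**Proof of Corollary 3.** Suppose that a ranked model of $\mathcal K_{S'}$ has an $x\in C\setminus D$ that respects $S$. Expand it by Proposition 2 and put $\delta=\{x\}$. This refutes the entailment.

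Conversely, a countermodel to the entailment has an $x\in(C\sqcap\delta)\setminus D$, and this $x$ respects $S$. By Proposition 2, the countermodel can be made a ranked model of $\mathcal K_{S'}$. ∎

**Proof of Proposition 4.** By (∗) and Corollary 3, $\mathtt{Test}(S,S,C,D)$ holds iff $C\sqcap\neg D$ is exceptional for $\mathcal K_S$. So Step 1 computes the sets of Definition 1.

A ranked model of $\mathcal K_{S_i}$ is also one of $\mathcal K_{S_{i+1}}$. Therefore, for all $i$ and all concepts $C,D$,
$$\mathtt{Test}(S_i,S_i,C,D)\iff\mathrm{rk}(C\sqcap\neg D)>i.\tag{6}$$
This justifies the binary search, which finds $i=\min(\mathrm{rk}(C),\ell)$.

The sets $S_i$ are constant from $\ell$ on, so finite ranks are at most $\ell$. If $\mathrm{rk}(C)$ is finite, then $i=\mathrm{rk}(C)$ and Step 3 checks the inequality in (2). If it is infinite, so is $\mathrm{rk}(C\sqcap\neg D)$, and Step 3 returns true.

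Step 1 makes $|S_0|+\dots+|S_\ell|$ calls. These sizes strictly decrease from $n$, so the sum is at most $n(n+1)/2$ and $\ell\le n$. Step 2 makes at most $\lceil\log_2(\ell+1)\rceil$ calls, and Step 3 makes one. ∎

**Proof of Proposition 5.** Start with $\mathcal O'=\mathcal O$. While there is an unfired trigger $G\Rightarrow\alpha$ such that $\mathcal O'\cup\{G\sqsubseteq\bot\}$ is inconsistent, fire it by adding $\alpha$ to $\mathcal O'$. At the end, report whether $\mathcal O'$ is consistent. This takes at most $t(t+1)+1$ tests.

Every model of $\mathcal O\cup\Gamma$ remains a model of $\mathcal O'$ throughout. Indeed, a trigger fires only when its concept is non-empty in all models of the current $\mathcal O'$.

Conversely, let the final $\mathcal O'$ be consistent. Take one model of it and, for each unfired trigger $G\Rightarrow\alpha$, a model of it in which $G$ is empty. The product of these models satisfies $\mathcal O'$, whose axioms are Horn. So it satisfies $\mathcal O$ and the fired triggers. By (1), the concept of each unfired trigger is empty in the product, so these triggers hold as well. ∎

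**Proof of Proposition 6.** $\mathcal T\models C\sqsubseteq D$ iff $\mathcal O=\mathcal T\cup\{\{c\}\sqsubseteq C,\ \{c\}\sqcap D\sqsubseteq\bot\}$ is unsatisfiable, where $c$ is new. Obtain $\mathcal O_N$ from $\mathcal O$ by replacing each $\{a\}$ with a new name $N_a$. For each individual $a$ of $\mathcal O$ and each subconcept $G$ of $\mathcal O_N$, consider
$$a{:}N_a,\qquad N_a\sqcap G\Rightarrow(N_a\sqsubseteq G).\tag{7}$$

We claim that $\mathcal O$ is satisfiable iff $\mathcal O_N$ together with (7) is. From left to right, interpret $N_a$ as $\{a\}$.

From right to left, take a model and identify the objects that satisfy the same subconcepts of $\mathcal O_N$. Put a class into a concept name of $\mathcal O_N$ if its members belong to that name. Join two classes by $r$ if some of their members are joined by $r$.

By induction, $[x]\in G$ iff $x\in G$, for every subconcept $G$. The only non-trivial step is from $[x]\in\exists r.H$ to $x\in\exists r.H$. There, the induction hypothesis gives some $x'\in[x]$ with an $r$-successor in $H$. So $x'\in\exists r.H$, and hence $x\in\exists r.H$.

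The quotient therefore satisfies $\mathcal O_N$. By (7), each $N_a$ consists of exactly one class. Interpreting $a$ as that class gives a model of $\mathcal O$, which proves the claim.

Now apply Proposition 5. Each test asks whether an $\mathcal{EL}_\bot$ TBox is consistent with the assertions $a{:}N_a$. This is so iff the TBox does not entail $\exists v.N_{a_1}\sqcap\dots\sqcap\exists v.N_{a_m}\sqsubseteq\bot$, where $a_1,\dots,a_m$ are the individuals and $v$ is a new role. ∎

**Proof of Theorem 7.** By Proposition 4 it suffices to evaluate $\mathtt{Test}$, whose instances have polynomial size.

(1) The GCI (5) implies its trigger. Conversely, a model of the triggers satisfies all the GCIs (5) once $u$ is interpreted as the total relation. So each call is a single subsumption test.

(2) Apply Proposition 6 to the tests of item 1.

(3) A call holds iff its premises become unsatisfiable on adding $c{:}(C\sqcap\delta\sqcap Y)$ and $Y\sqcap D\sqsubseteq\bot$, with $c$ and $Y$ new. All axioms involved are Horn, and the concepts of the triggers are positive. Apply Proposition 5. ∎

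**Proof of Corollary 8.** For $\mathcal{ELO}_\bot$ and $\mathcal{EL}^{++}$, use Theorem 7(1) and [1].

OWL 2 RL axioms without datatypes and keys are equivalent to sets of universal Horn sentences with equality, and ontology consistency is decidable in polynomial time [14]. So Theorem 7(3) applies, and we only have to check that its tests can be written in the profile.

After deleting redundant conjuncts $\top$, every positive concept other than $\top$ is a subclass expression. A test containing $\top\sqsubseteq\bot$ is trivially inconsistent. An assertion $w{:}G$ with $G$ positive unfolds into linearly many atomic concept, role and equality assertions, using a new individual for each existential restriction. ∎

## Appendix B. Proofs for Section 4

If $\mathcal K$ has no ranked model, then $\mathrm{rk}$, $\mathrm{can}$ and $\mathrm{pro}$ are constantly $\infty$, every call $\mathtt{Test}([n],\cdot,\cdot,\cdot)$ holds, and the claims are trivial. Otherwise, let $Z_i$ be the sets of Proposition 1 for the merge. That proposition gives the following.

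> (∗∗) $\mathrm{can}(X)\le i$ iff some ranked model of $\mathcal K$ has an instance of $X$ that respects $Z_i$.

**Proof of Proposition 9.** (1) The function $\mathrm{can}$ satisfies $\mathcal D$, and the Boolean connectives have their usual meaning on the merge. The closure is therefore the consequence relation of a ranked structure, and every such relation is rational [13].

(2) The function $\mathrm{can}$ is finite on every element of the merge.

(3) The heights of the merge satisfy $\mathcal D$, so $\mathrm{can}\le\mathrm{pro}$.

Let $S_i$ be as in Definition 1, and suppose that $S_i\subseteq Z_i$, as is the case for $i=0$. By (∗∗) and (∗), $\mathrm{can}(X)\le i$ implies that $X$ is not exceptional for $\mathcal K_{S_i}$. Taking $X=E_j$ gives $S_{i+1}\subseteq Z_{i+1}$. By induction, $\mathrm{rk}\le\mathrm{can}$.

Now let $\mathcal K$ be in $\mathcal{EL}_\bot$ and $\mathrm{rk}(X)=i<\infty$. We show $\mathrm{pro}(X)\le i$ by the usual disjoint union argument [3].

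Let $\ell$ be least with $S_{\ell+1}=S_\ell$. In a ranked model of $\mathcal K_{S_\ell}$, every $E_j$ with $j\in S_\ell$ is empty. Otherwise a lowest element of their union would respect $S_\ell$, and (∗) would give $S_{\ell+1}\neq S_\ell$.

Take a ranked model of $\mathcal K_{S_i}$ with an instance $x$ of $X$ respecting $S_i$. For each $j\notin S_\ell$, let $i_j$ satisfy $j\in S_{i_j}\setminus S_{i_j+1}$, and take a ranked model of $\mathcal K_{S_{i_j}}$ with an instance $y_j$ of $E_j$ respecting $S_{i_j}$.

Form the disjoint union of these models, interpreting individuals in the first one. It satisfies $\mathcal T$, it has $x\in X$, and $E_j$ is empty in it for $j\in S_\ell$. Put $f(x)=i$, $f(y_j)=i_j$, and $f=n+1$ elsewhere.

For $j\notin S_\ell$, a lowest instance $z$ of $E_j$ has $f(z)\le i_j$. So $z$ is one of the chosen objects and respects $S_{f(z)}$, which contains $j$. Thus $f$ satisfies $\mathcal D$, and $\mathrm{pro}(X)\le i$. ∎

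**Proof of Theorem 10.** By Corollary 3 and (∗∗), $\mathtt{Test}([n],Z_i,C,D)$ holds iff $\mathrm{can}(C\sqcap\neg D)>i$. So the modified Step 1 computes the sets $Z_i$, and the analogue of (6) holds. The rest of the proofs of Proposition 4, Theorem 7 and Corollary 8 applies unchanged. ∎

## Appendix C. Proofs for Section 5

**Proof of Proposition 11.**

*Suppose that $\mathrm{pro}(C\sqcap\neg D)\le i$.* Take a ranked model with an $x\in C\setminus D$ of height at most $i$. By Proposition 1 we may assume that $h(E_j)<n$ for every non-empty $E_j$. Interpret $\delta_l$ as $\{y\mid h(y)\le l\}$ and $u$ as the total relation.

As long as $\rho(j)\le h(E_j)$ for all $j$, this interpretation satisfies $\mathcal T_\rho$. Indeed, an instance of $E_j\sqcap\delta_l$ with $l\le\rho(j)$ is lowest in $E_j$, and $\rho(j)=n$ forces $E_j$ to be empty.

The inequalities hold initially. Suppose that they hold when Step 2 is about to increase $\rho(j)$. Since $x\in C\sqcap\delta_i$ and $u$ is total, $E_j\sqcap\delta_{\rho(j)}$ must be empty. So $h(E_j)>\rho(j)$, and the inequalities persist. Hence $x$ refutes the entailment in Step 3, and the procedure returns false.

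*Suppose that the procedure returns false.* Let $\rho$ have its final value, and put $P=\{j\in[n]\mid\rho(j)<n\}$. There are the following models of $\mathcal T_\rho$:

- by Step 3, a model $\mathcal J_0$ with an $x_0\in(C\sqcap\delta_i)\setminus D$;
- for each $j\in P$, since Step 2 has stopped, a model $\mathcal J_j$ with an $x_j\in C\sqcap\delta_i$ and a $y_j\in E_j\sqcap\delta_{\rho(j)}$.

These models may disagree about the individuals. We keep only what they agree on, by passing to their product $\mathcal I$. Let $x$ be the tuple of the $x_j$. By (1), $\mathcal I\models\mathcal T_\rho$ and $x\in(C\sqcap\delta_i)^{\mathcal I}\setminus D^{\mathcal I}$.

Let $\mathcal M$ be the disjoint union of $\mathcal I$ and the $\mathcal J_j$ for $j\in P$, with the individuals interpreted as in $\mathcal I$. In addition, whenever $(y,a^{\mathcal J_j})\in r^{\mathcal J_j}$ for an individual $a$, put $(y,a^{\mathcal I})$ into $r^{\mathcal M}$.

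*Claim.* For every $\mathcal{ELO}_\bot$ concept $G$, every object $z$ of $\mathcal I$ and every object $y$ of $\mathcal J_j$ with $j\in P$:

- (a) $z\in G^{\mathcal M}$ iff $z\in G^{\mathcal I}$;
- (b) if $y\in G^{\mathcal M}$, then $y\in G^{\mathcal J_j}$;
- (c) the converse of (b) holds if $G$ is not singular and $H^{\mathcal M}\ne\emptyset$ for each subconcept $\exists r.H$ of $G$ with $H$ singular.

Item (a) holds because no edge leaves $\mathcal I$.

We prove (b) by induction. Names, $\top$, $\bot$ and conjunctions are immediate, and $y$ belongs to no nominal in $\mathcal M$. Let $y$ have an $r$-successor in $H^{\mathcal M}$. If that successor lies in $\mathcal J_j$, use the induction hypothesis. Otherwise it is some $a^{\mathcal I}$ with $(y,a^{\mathcal J_j})\in r^{\mathcal J_j}$. Then $a^{\mathcal I}\in H^{\mathcal I}$ by (a), and so $a^{\mathcal J_j}\in H^{\mathcal J_j}$ by (1).

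We prove (c) by induction too. Names, $\top$ and $\bot$ are immediate, and the conjuncts of a non-singular conjunction are non-singular. Let $y$ have an $r$-successor $y'\in H^{\mathcal J_j}$. If $H$ is not singular, use the induction hypothesis. If $H$ is $\{a\}$ or has the conjunct $\{a\}$, then $y'=a^{\mathcal J_j}$, so $(y,a^{\mathcal I})\in r^{\mathcal M}$. Since $H^{\mathcal M}$ is non-empty, it equals $\{a^{\mathcal I}\}$. This proves the claim.

Next we show that $\mathcal M\models\mathcal T_\rho$. Let $G\sqsubseteq H$ be in $\mathcal T_\rho$. By (a), it holds at the objects of $\mathcal I$. If an object $y$ of $\mathcal J_j$ is in $G^{\mathcal M}$, then $G$ is not singular. As the width is $0$, $H$ is then safe, so (c) applies to it. By (b), $y\in G^{\mathcal J_j}\subseteq H^{\mathcal J_j}$, and by (c), $y\in H^{\mathcal M}$.

Finally, put $f(x)=i$, $f(y_j)=\rho(j)$ for $j\in P$, and $f=n$ elsewhere. Every $z$ with $f(z)<n$ lies in $\delta_{f(z)}^{\mathcal M}$.

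Suppose that $E_j^{\mathcal M}\ne\emptyset$. Then $j\in P$, because $\mathcal M\models\mathcal T_\rho$. All subconcepts of $E_j$ are non-empty in $\mathcal M$, and $E_j$ is not singular, so $y_j\in E_j^{\mathcal M}$ by (c). A lowest instance $z$ of $E_j$ therefore has $f(z)\le\rho(j)<n$. It lies in $E_j\sqcap\delta_{f(z)}$, and hence in $F_j$.

So $f$ satisfies $\mathcal D$. Renumbering gives a ranked model of $\mathcal K$ in which $x$ has height at most $i$, and $x\in C\setminus D$ by (a). ∎

**Proof of Theorem 12.** First let $k=0$. Step 2 of $\mathtt{Above}$ makes at most $n^2$ increases, and each search for one takes at most $n$ tests. By Proposition 1, finite values of $\mathrm{pro}$ are at most $n$. So running $\mathtt{Above}$ for $i=0,\dots,n$, with $\bot$ and with $D$ as last argument, determines $\mathrm{pro}(C)$ and $\mathrm{pro}(C\sqcap\neg D)$. Proposition 6 turns all tests into $\mathcal{EL}_\bot$ tests.

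In general, let $V$ be the set of the $k$ concepts counted in Definition 4. Choose a nominal conjunct $\{a_G\}$ of each $G\in V$. For $W\subseteq V$, obtain $\mathcal K^W$ from $\mathcal K$ as follows.

- In the right-hand sides of non-assertional axioms, replace each outermost occurrence of a concept $\exists r.G$ with $G\in V$. The replacement is $\exists r.\{a_G\}$ if $G\in W$, and $\bot$ otherwise.
- Add the assertional axiom $\{a_G\}\sqsubseteq G$ for each $G\in W$.

Then $\mathcal K^W$ has width $0$. In a ranked model of $\mathcal K^W$, each replacement is contained in the concept it replaces. Since the constructors are monotone, such a model is a ranked model of $\mathcal K$.

Conversely, let $R$ be a ranked model of $\mathcal K$, and put $W=\{G\in V\mid G^R\ne\emptyset\}$. The added axioms hold in $R$, and the replacements do not change any extension. So $R$ is a ranked model of $\mathcal K^W$.

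Thus $\mathrm{pro}$ for $\mathcal K$ is the minimum of the $2^k$ functions $\mathrm{pro}$ for the ontologies $\mathcal K^W$. Compute its values on $C$ and on $C\sqcap\neg D$, and check (2). ∎

**Proof of Theorem 13(1).**

*Membership.* For $0\le i\le n$, we claim that $\mathrm{pro}(C\sqcap\neg D)\le i$ iff there is a $\rho$ with
$$\mathcal T_\rho\not\models C\sqcap\delta_i\sqcap H_\rho\sqsubseteq D,$$
where $H_\rho$ is the conjunction of all $\exists u.(E_j\sqcap\delta_{\rho(j)})$ with $\rho(j)<n$.

From left to right, use the interpretation from the first part of the proof of Proposition 11, with $\rho(j)=\min(h(E_j),n)$. That part does not use the assumption on the width.

From right to left, take a countermodel. Let $f(z)$ be the least $l$ with $z\in\delta_l$, or $n$ if there is none. If $E_j$ is non-empty, then $\rho(j)<n$, and $f(E_j)\le\rho(j)$ because $H_\rho$ has an instance. So the lowest instances of $E_j$ lie in some $\delta_l$ with $l\le\rho(j)$, and hence in $F_j$. Thus $f$ satisfies $\mathcal D$, and $f(C\sqcap\neg D)\le i$.

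The condition in the claim is in NP. So $2(n+1)$ non-adaptive NP queries determine $\mathrm{pro}(C)$ and $\mathrm{pro}(C\sqcap\neg D)$.

*Hardness.* It is $\Theta_2^p$-complete to decide whether a given vertex $v$ of a graph belongs to some vertex cover of minimum size [9], and $\Theta_2^p$ is closed under complement. Let the vertices be $1,\dots,q$, and let $\tau$ be the minimum size of a cover.

The TBox contains $O\sqsubseteq\{a\}$ and $B_q\sqsubseteq\exists r.O$. It contains $A_t\sqcap A_{t'}\sqsubseteq\bot$ for each edge $\{t,t'\}$. For each vertex $t$, the ontology has the axioms
$$B_t\sqsubseteq B_{t-1},\qquad B_t\sqcap P_t\sqsubseteq\exists r.(O\sqcap A_t),\qquad B_{t-1}\sqsubseteq_\sim P_t .$$

Consider a ranked model with an $x\in B_q$. The set $V=\{t\mid a\notin A_t\}$ is a vertex cover, and
$$h(B_0)\le h(B_1)\le\dots\le h(B_q)\le h(x).$$
If $h(B_{t-1})=h(B_t)$, then a lowest instance of $B_t$ is lowest in $B_{t-1}$. It lies in $P_t$, and so $a\in A_t$. Hence the chain increases strictly at every $t\in V$, which gives $h(x)\ge|V|\ge\tau$. Also $(x,a)\in r$, so $x\notin\exists r.A_v$ implies $v\in V$.

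Conversely, given a cover $V$, take the domain $\{a,b_0,\dots,b_q\}$ with $h(a)=0$ and $h(b_t)=|V\cap\{1,\dots,t\}|$. Put
$$O=\{a\},\qquad B_t=\{b_t,\dots,b_q\},\qquad r=\{(b_t,a)\mid 0\le t\le q\}.$$
Let $A_t$ be empty for $t\in V$ and $\{a\}$ otherwise. Let $P_t$ be the set of lowest instances of $B_{t-1}$. For $t\in V$ the concept $B_t\sqcap P_t$ is empty, so all axioms hold. In this ranked model $h(b_q)=|V|$, and $b_q\in\exists r.A_v$ iff $v\notin V$.

It follows that $\mathrm{pro}(B_q)=\tau$, and that $\mathrm{pro}(B_q\sqcap\neg\exists r.A_v)=\tau$ iff some minimum cover contains $v$. So $B_q\sqsubseteq_\sim\exists r.A_v$ is prototypically entailed iff no minimum cover contains $v$. ∎

**Proof of Theorem 13(2).** Let $\varphi$ be a CNF formula over $v_1,\dots,v_k$. Take the defaults $\top\sqsubseteq_\sim Z$ and $B_t\sqsubseteq_\sim P_t$, and the GCIs
$$Q\sqcap Z\sqsubseteq\bot,\qquad Q\sqsubseteq\exists r.\{a\},\qquad Q\sqsubseteq B_t,\qquad B_t\sqcap Z\sqsubseteq\exists r.(\{a\}\sqcap A_t),$$
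for $1\le t\le k$. For each clause $\gamma$ add $Q\sqcap G_\gamma\sqsubseteq Y$. Here $G_\gamma$ is the conjunction of $P_t$ for each literal $v_t$ of $\gamma$ and of $\exists r.A_t$ for each literal $\neg v_t$ of $\gamma$. This ontology has polynomial size and width $k$, and no instance of $Q$ has height $0$.

Suppose that $x\in Q$ has height $1$ in a ranked model. Make $v_t$ true iff $h(B_t)=0$.

- If $v_t$ is true, then $B_t\sqcap Z$ is non-empty. So $a\in A_t$ and $x\in\exists r.A_t$.
- If $v_t$ is false, then $x$ is lowest in $B_t$. So $x\in P_t$.

If $\varphi$ is unsatisfiable, this assignment falsifies some clause $\gamma$. Then $x\in G_\gamma$, and so $x\in Y$.

Conversely, any assignment gives a ranked model with objects $o,x,a$ at heights $0,1,1$. Put $Z=\{o\}$, $Q=\{x\}$ and $r=\{(o,a),(x,a)\}$, and interpret the other names as follows.

- If $v_t$ is true, let $B_t=\{o,x\}$, $P_t=\{o\}$ and $A_t=\{a\}$.
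- If $v_t$ is false, let $B_t=P_t=\{x\}$ and $A_t=\emptyset$.
- Let $Y=\emptyset$ if the assignment satisfies $\varphi$, and $Y=\{x\}$ otherwise.

So $\mathrm{pro}(Q)=1$, and $Q\sqsubseteq_\sim Y$ is prototypically entailed iff $\varphi$ is unsatisfiable. An algorithm running in time $2^{(1-\varepsilon)k}s^{O(1)}$ would therefore contradict SETH. ∎
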